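\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\allowdisplaybreaks[3]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{\LARGE \bf A Smoothed Analysis of Second-Order Proximal Methods\\for Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

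\begin{abstract}
In the worst case, local Hessians do not reduce the communication cost of distributed optimization. Span methods need order $\sqrt{\chi\kappa}$ rounds per halving of the error, where $\kappa$ and $\chi$ are the condition numbers of the losses and of the network. We show that this changes once each of the $N$ agents sees the variable through an independent Gaussian distortion of relative size $\eta$. For arbitrary strongly convex quadratic losses, and for losses whose Hessians stay within a constant factor of fixed matrices, a restarted form of the second-order proximal method SoPro then needs $O(\sqrt{\chi N}\,\eta^{-2}\log\kappa)$ rounds per halving. It sends only vectors and assumes no similarity between the losses. The bound holds with high probability for all but a fixed small fraction of problem dimensions, provided that the dimension exceeds a polynomial in $\log\kappa$ and $\log N$. For general twice continuously differentiable convex losses with perturbed affine terms, we prove a corresponding asymptotic rate, under conditions on the size of the optimum and on the local spectra there. We also prove two lower bounds for span methods with bounded coefficients in high dimension, for $\eta\le1/5$. Gradient methods still need order $\sqrt\kappa$ sequential gradient evaluations per halving. Methods with local Newton steps need order $\sqrt{\chi\min\{\kappa,N/\eta^4\}}$ rounds on paths and complete graphs, so the dependence of our bound on $\chi$, $N$ and $\eta$ is optimal in this class.
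\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed optimization, the agents of a network minimize the sum of their losses by exchanging vectors with their neighbors \cite{nedic,extra}. The worst-case cost of this task is well understood. If the losses have condition number $\kappa$ and the network has condition number $\chi$, accelerated first-order methods halve the error in $O(\sqrt{\chi\kappa})$ communication rounds, and this is optimal among span methods \cite{scaman,kovalev}.

Second-order methods try to do better by letting every agent use its own Hessian, without transmitting it. The second-order proximal algorithm SoPro \cite{sopro} and its stochastic version St-SoPro, due to Qiu, Zhu, Ou and Lu \cite{stsopro}, are of this kind. They outperform first-order methods in experiments, but their proved rates show no such advantage. In the worst case there is none, since the $\sqrt\kappa$ lower bound also covers local Newton steps \cite{arjevani}.

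The established way around this lower bound is to assume that the local Hessians are nearly equal \cite{dane,spag,tian}. For consistent linear systems, local projections are also known to help when the row spaces of the agents are nearly orthogonal \cite{velasevic}. Both conditions ask for a special relation between the agents. They leave open whether local Hessians help on a typical heterogeneous problem.

We answer this question by smoothed analysis \cite{spielman}. An adversary chooses the losses, and then the linear map through which each agent sees the variable receives an independent Gaussian perturbation of relative size $\eta$. A small perturbation of the identity map changes every local eigenvalue by at most a constant factor, so the local losses stay ill-conditioned. Nevertheless, we prove that on quadratic losses a restarted form of SoPro halves its error every
\begin{equation}\label{headline}
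O\big(\sqrt{\chi N}/(\eta^{2}\theta)\big)
\end{equation}
rounds, with probability at least $1-CNe^{-c\theta^3d}$ in dimension $d$. Here $\theta\in(0,1)$ depends only on $d$ and the local eigenvalues. For \emph{every} choice of eigenvalues, $1/\theta=O(\log\kappa)$ for all but a fixed small fraction of the dimensions. If the Hessians vary within a factor $\gamma$ of fixed matrices, \eqref{headline} grows by $\sqrt\gamma$. For general twice continuously differentiable convex losses, \eqref{headline} holds asymptotically with $\theta$ evaluated at the optimum, if $\theta\ge Cd^{-1/9}$ and the affine terms are also perturbed at the scale of the optimum.

We complement this with lower bounds for span methods with bounded coefficients, for $\eta\le 1/5$ and $d\to\infty$. The perturbation does not help gradient methods, which still need order $\sqrt\kappa$ sequential gradient evaluations per halving. For methods with local Newton steps, the factors $\sqrt\chi$, $\sqrt N$ and $\eta^{-2}$ in \eqref{headline} are simultaneously necessary. Thus, up to the factor $1/\theta$ in the number of rounds, local Hessians cap the condition number at $N/\eta^4$.

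Earlier probabilistic analyses are of a different nature. Those of primal-dual methods for linear programs and matrix games give bounds polynomial in the dimension \cite{xiong,anagnostides}. The smoothed analysis of centralized methods in \cite{cortild} uses the perturbation to control the condition number itself. Average-case acceleration \cite{pedregosa} and vector approximate message passing \cite{vamp} treat fully random ensembles. Here the base instance is adversarial, its condition number is unrestricted, and the number of rounds does not grow with the dimension.

Our algorithm combines known ingredients, namely the Halpern iteration \cite{lieder} and restarts under an error bound \cite{applegate,luyang}. The new part is the error bound. We pair the restricted strong convexity inequality of \cite{extra,sopro,stsopro} with a dual inequality that replaces smoothness, and prove both by Gordon's comparison theorem \cite{gordon}, used as in \cite{thrampoulidis} but with an arbitrary mean. A Kac--Rice argument \cite{azais} handles the dependence of the optimum on the perturbation. The lower bounds embed Nesterov's chain \cite{nesterov}, split between agents as in \cite{arjevani,scaman}, in a large well-conditioned problem.

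Section~\ref{sec:form} sets up the model and Section~\ref{sec:alg} presents the algorithm. Sections~\ref{sec:conv} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_Q^2=x^TQx$, and $B^\dagger$ for the pseudoinverse. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Problem Formulation}\label{sec:form}
Let $\mathcal V=\{1,\ldots,N\}$, $N\ge2$, be the nodes of a connected undirected graph, and let $\mathcal N_i$ be the set of neighbors of agent $i$. The links carry weights $p_{ij}=p_{ji}>0$, scaled so that the weighted Laplacian $P$ has largest eigenvalue $1$. Its smallest positive eigenvalue is $1/\chi$. Put $W=P\otimes I_d$. The agents hold differentiable convex losses $f_i:\R^d\to\R$ and solve
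\begin{equation}\label{problem}
\underset{\bx\in\R^{Nd}}{\operatorname{minimize}}\ f(\bx):=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{subject to } W^{\frac12}\bx=0 .
\end{equation}
An optimal solution $\bx^\star$ consists of $N$ copies of a minimizer $x^\star$ of $\sum_if_i$. We denote by $\Pi$ the orthogonal projection onto the null space of $W$, which replaces every block by the average of the blocks, and set $\Pi^\perp=I-\Pi$.

The smoothed model is as follows.

\begin{assumption}\label{asm:model}
Each loss has the form
\begin{equation}\label{model}
f_i(x)=\phi_i(A_i^Tx+a_i)-b_i^Tx,\quad A_i=\bar A_i+\tfrac{\eta}{\sqrt d}G_i,
\end{equation}
where:
\begin{enumerate}
\item[a)] $\phi_i:\R^n\to\R$ is a fixed, convex, twice continuously differentiable function;
\item[b)] $\bar A_i\in\R^{d\times n}$ is fixed and $\|\bar A_i\|\le1$;
\item[c)] the $G_i$ are independent standard Gaussian matrices, $0<\eta\le1$, and $\eta^2n\le2d$.
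\end{enumerate}
\end{assumption}

The basic case is the \emph{distortion model} $n=d$, $\bar A_i=I_d$. There $\phi_i$ is an arbitrary loss and $A_i$ is a calibration error in the features of agent $i$. For $\eta\le1/5$, all singular values of all $A_i$ lie in $[1/2,3/2]$ with probability at least $1-Ne^{-cd}$. Taking $\bar A_i=[I_d\ \ 0]$ with $d<n$ corresponds to fitting only $d$ of $n$ available features. One may also read the columns of $\bar A_i$ as data samples, to which \eqref{model} adds entrywise noise. As always in smoothed analysis, the problem to be solved is the perturbed one.

Our bounds involve two spectral quantities. Let $B=\diag(B_1,\ldots,B_N)$ with $B_i\succeq0$ of size $n$. Its eigenvalues $\lambda_1\ge\cdots\ge\lambda_{Nn}$ are the pooled eigenvalues of the $B_i$. If $B$ has rank greater than $d$, define $\omega=\omega(B)>0$ and $\theta(B)\in(0,1)$ by
\begin{equation}\label{omega}
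\sum_k\frac{\lambda_k}{\lambda_k+\omega}=d,\qquad
\theta(B)=\frac1d\sum_k\frac{\lambda_k\,\omega}{(\lambda_k+\omega)^2}.
\end{equation}
Otherwise set $\theta(B)=0$. Roughly, $\omega$ is the $d$-th largest pooled eigenvalue, and $\theta d$ counts the pooled eigenvalues of order $\omega$. The same quantities govern double descent in ridge regression \cite{bach}. Appendix~\ref{app:cor} shows that
\begin{equation}\label{quantile}
\frac1{\theta(B)}\le\frac dr\Big(1+\sqrt{\lambda_{d-r+1}/\lambda_{d+r}}\Big)
\end{equation}
whenever $1\le r\le d$ and $B$ has rank at least $d+r$. So $\theta$ is small only if the pooled spectrum drops sharply near rank $d$. For example, if $\lambda_k\propto k^{-\alpha}$ and $Nn\ge2d$, then $1/\theta$ is bounded in terms of $\alpha$ alone.

\section{Restarted Second-order Proximal Method}\label{sec:alg}
We first recall SoPro \cite{sopro}. Given a penalty $\beta>0$ and a block diagonal damping matrix $D$, it maps $(\bx,\bq)$ to
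\begin{align}
\bx^+&=\bx-(\nabla^2f(\bx)+D)^{-1}(\nabla f(\bx)+\beta W\bx+\bq),\label{sopro}\\
\bq^+&=\bq+\beta W\bx^+.\label{dual}
\end{align}
St-SoPro \cite{stsopro} replaces the gradient and the Hessian in \eqref{sopro} by sampled ones. For ill-conditioned losses, its analysis requires $D$ to dominate the local Hessians, which then have little effect on the step.

We instead take $D=2\beta I$, where $\beta$ may be far below the largest local curvature, and use the local subproblem
\begin{equation}\label{prox}
\bx^+=\arg\min_{\bx'}\ f(\bx')+\langle\beta W\bx+\bq,\bx'\rangle+\beta\|\bx'-\bx\|^2 .
\end{equation}
For quadratic losses, \eqref{prox} is exactly \eqref{sopro}. In general, \eqref{sopro} is the first Newton step for \eqref{prox}, and further local steps need no communication. The pair \eqref{prox}, \eqref{dual} is an instance of the primal-dual method of \cite{chambolle}. We pull each iterate toward an anchor, as in the Halpern iteration, and reset the anchor every $K$ rounds. Algorithm~\ref{alg} describes the resulting method, which we call R-SoPro. In each round, every agent sends one vector to its neighbors.

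\begin{algorithm}[t]
\caption{R-SoPro}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Each agent $i$ picks $x_i\in\R^d$, sends it to its neighbors, and sets $q_i=0$, $y_i=\sum_{j\in\mathcal N_i}p_{ij}(x_i-x_j)$.
\FOR{$s=0,1,2,\ldots$}
\STATE Each agent stores the anchor $(x_i^s,y_i^s,q_i^s)=(x_i,y_i,q_i)$.
\FOR{$k=0,\ldots,K-1$}
\STATE Each agent computes the minimizer $x_i^+$ of $f_i(x)+\langle\beta y_i+q_i,x\rangle+\beta\|x-x_i\|^2$ and sends it to its neighbors.
\STATE Each agent sets $y_i^+=\sum_{j\in\mathcal N_i}p_{ij}(x_i^+-x_j^+)$ and $q_i^+=q_i+\beta y_i^+$.
\STATE With $t_k=\frac1{k+2}$ for $k<K-1$ and $t_{K-1}=0$, each agent sets $(x_i,y_i,q_i)=t_k(x_i^s,y_i^s,q_i^s)+(1-t_k)(x_i^+,y_i^+,q_i^+)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The subproblems may be solved from samples. We say that the local steps have \emph{accuracy} $\sigma$ if, in every round, the computed $\bx^+$ differs from the minimizer in \eqref{prox} by at most $\sigma$ in root mean square. For instance, on quadratic losses, using \eqref{sopro} with a sampled gradient whose error has root mean square $\sigma_g$ gives $\sigma\le\sigma_g/(2\beta)$. Our upper bounds count communication rounds and place no limit on local computation.

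\section{Convergence Analysis}\label{sec:conv}
We begin with a deterministic condition. Suppose that \eqref{problem} has a solution $\bx^\star$. We call $0<\mu\le L$ \emph{coupling constants} if, for every $\bx\in\R^{Nd}$, the vectors $\be=\bx-\bx^\star$ and $\bg=\nabla f(\bx)-\nabla f(\bx^\star)$ satisfy
\begin{align}
\mu\|\Pi\be\|^2&\le\langle\be,\bg\rangle+L\|\Pi^\perp\be\|^2,\label{P}\\
L^{-1}\|\Pi^\perp\bg\|^2&\le\langle\be,\bg\rangle+\mu^{-1}\|\Pi\bg\|^2.\label{D}
\end{align}
Inequality \eqref{P} is restricted strong convexity of the penalized objective, as in \cite{extra,sopro,stsopro}. It does not require any single loss to be strongly convex. Inequality \eqref{D} is its dual, and it does not require any single loss to be $L$-smooth. Both remain true if $\mu$ is decreased or $L$ is increased.

\begin{theorem}\label{thm:det}
Let $\mu,L$ be coupling constants. Run R-SoPro with $\beta=\sqrt{\chi\mu L}$, $K\ge32\sqrt{\chi L/\mu}$, and local steps of accuracy $\sigma$. Then for all $s\ge0$,
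\begin{equation}\label{rate}
\big(\E\|\bx^s-\bx^\star\|^2\big)^{1/2}\le2^{-s}R_0+3K\sigma,
\end{equation}
where $R_0^2=2\|\bx^0-\bx^\star\|^2+\chi\|\nabla f(\bx^\star)\|^2/\beta^2$ and the expectation is over the errors of the local steps.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

Suppose that the $f_i$ are $M$-smooth and that their average is restricted strongly convex with parameter $m$, as in \cite{stsopro}. Then $m/4$ and $M$ are coupling constants (Appendix~\ref{app:det}), so R-SoPro attains the optimal worst-case rate. Our main result is that smoothed problems have coupling constants whose ratio does not involve $M/m$. We state it under matrix bounds on the Hessians.

\begin{assumption}\label{asm:hess}
There are fixed matrices with $0\preceq B_i^-\preceq\nabla^2\phi_i(z)\preceq B_i^+$ for all $z\in\R^n$ and $i\in\mathcal V$.
\end{assumption}

Write $B^\pm=\diag(B_1^\pm,\ldots,B_N^\pm)$ and $\omega^\pm=\omega(B^\pm)$. For quadratic losses one takes $B^-=B^+$, so that $\omega^+/\omega^-=1$.

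\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{asm:model} and~\ref{asm:hess} hold, and let $0<\theta\le\min\{\theta(B^-),\theta(B^+)\}$. With probability at least $1-CNe^{-c\theta^3d}$, for all $a_i$ and $b_i$, problem \eqref{problem} has a unique solution and the coupling constants
\begin{equation}\label{muL}
\mu=\frac{c_0\eta^2\theta\,\omega^-}{N},\qquad L=\frac{16\,\omega^+}{c_0\eta^2\theta},
\end{equation}
where $c_0\in(0,1)$ is an absolute constant. Consequently, \eqref{rate} holds with $\beta=4\sqrt{\chi\omega^-\omega^+/N}$ and any
\begin{equation}\label{K}
K\ge\frac{C\sqrt{\chi N}}{\eta^2\theta}\sqrt{\frac{\omega^+}{\omega^-}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The reason behind the theorem is a dimension count. The agents together have fewer than $d$ directions of curvature well above $\omega$. After the perturbation these directions are robustly independent, so each agent can treat its own stiff directions without conflict. This gives \eqref{D}. Adding the directions of curvature near $\omega$ yields more than $d$ directions, which robustly span $\R^d$. This gives \eqref{P}.

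Note that $\beta$ does not depend on $\eta$ or $\theta$, and that \eqref{omega} involves only sums of local scalars. If $\beta$ is off by a factor $\tau\ge1$, then multiplying $L$ or dividing $\mu$ by $\tau^2$ shows that it suffices to multiply $K$ by $\tau$.

A spectrum cannot drop sharply at many ranks. This removes $\theta$ from the bound for most dimensions.

\begin{corollary}\label{cor:log}
Suppose that $B_i\preceq\nabla^2\phi_i\preceq\gamma B_i$ on $\R^n$ and $mI\preceq B_i\preceq\kappa mI$ for all $i$, where $m>0$. Let $\delta\in(0,1)$, $\Lambda=(1+\ln\kappa)/\delta$, and $n\ge2\Lambda$. For all but at most $\delta n$ of the integers $d\in(n/2,n]$, the following holds for every choice of $\bar A_i$ and $\eta$ in Assumption~\ref{asm:model}. With probability at least $1-CNe^{-cd/\Lambda^3}$, \eqref{rate} holds with $\beta$ as in Theorem~\ref{thm:main} and
\[
K=\big\lceil C\sqrt{\chi N\gamma}\;\eta^{-2}\Lambda\big\rceil .
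\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

In an exceptional dimension, Theorem~\ref{thm:main} may give nothing beyond the worst case. This happens, for example, when exactly $d$ pooled eigenvalues are large and all the others are small.

For a general convex loss, the ratio $\omega^+/\omega^-$ can be large. The next theorem drops Assumption~\ref{asm:hess} and uses only the Hessians at the optimum. These depend on the perturbation, so Theorem~\ref{thm:main} does not apply to them directly.

\begin{theorem}\label{thm:local}
Suppose Assumption~\ref{asm:model} holds. Fix $R_1,R_2>0$ and $\theta\in(0,1)$. Let the $a_i$ and $b_i$ be Gaussian, independent of each other and of the $G_i$, with arbitrary means and with covariances $(\eta^2R_1^2/d)I_n$ and $(\eta^2R_2^2/d)I_d$. Outside an event of probability at most $CN\exp(3d^{2/3}-c\theta^3d)$, the following implication holds. If \eqref{problem} has a solution such that, with $z_i^\star=A_i^Tx^\star+a_i$ and $B^\star=\diag(\nabla^2\phi_1(z_1^\star),\ldots,\nabla^2\phi_N(z_N^\star))$,
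\begin{equation}\label{atopt}
\|x^\star\|\le R_1,\quad\sum_i\|\nabla\phi_i(z_i^\star)\|^2\le NR_2^2,\quad\theta(B^\star)\ge\theta,
\end{equation}
then R-SoPro with exact local steps, $\beta=4\omega(B^\star)\sqrt{\chi/N}$ and $K\ge C\sqrt{\chi N}/(\eta^2\theta)$ satisfies, from every initial point,
\[
\limsup_{s\to\infty}\|\bx^s-\bx^\star\|^{1/s}\le1/2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The first two conditions in \eqref{atopt} say that the affine terms are perturbed at relative size at least $\eta$. No smoothness or strong convexity constant enters the rate. Unlike Theorem~\ref{thm:main}, this result does not bound the number of rounds before the rate sets in.

\section{Comparison with Other Methods}\label{sec:lower}
We compare R-SoPro with other methods by means of lower bounds. Consider quadratic losses $f_i(x)=\frac12x^TH_ix-h_i^Tx$. In a \emph{span method}, agent $i$ starts with the vector $h_i$. It may form linear combinations of the vectors it holds, multiply one of them by $H_i$ (a \emph{gradient operation}), or multiply one by $(H_i+\beta I)^{-1}$ with $\beta\ge0$ (a \emph{Newton operation}). In each round, it may send any of its vectors to its neighbors. The output is a vector held by some agent.

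The coefficients and the shifts $\beta$ may depend on the data in any way. We call the method \emph{bounded} if the number of operations and the size of the coefficients are bounded independently of $d$. The bound may depend on all other parameters. Started at zero with bounded parameters, EXTRA, gradient tracking, their accelerated versions, ADMM, SoPro and R-SoPro are all bounded span methods.

\begin{theorem}\label{thm:lower}
Fix a network, $\kappa\ge2$, $\eta\in(0,1/5]$ and an integer $t\ge0$. For each case below there are quadratic functions $\phi_i$ on $\R^d$, for all large $d$, whose pooled Hessian $B$ has condition number at most $\kappa$ and satisfies $\theta(B)\to1-1/N$. In the distortion model with $a_i=b_i=0$, the output $x$ of any bounded span method obeys the stated bound with probability tending to one as $d\to\infty$.
\begin{enumerate}
\item[a)] Let $\mathcal V_1,\mathcal V_2$ be disjoint sets of agents of equal size at least $N/4$, at distance $\Delta$ from each other. If the method uses $t$ rounds, then with $\kappa_\eta=\min\{\kappa,N/\eta^4\}$,
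\[
\|x-x^\star\|\ge c\exp\big(-26\,t/(\Delta\sqrt{\kappa_\eta})\big)\|x^\star\| .
\]
\item[b)] If the method uses no Newton operations and at most $t$ gradient operations in sequence, then, whatever the number of rounds,
\[
\|x-x^\star\|\ge c\exp\big(-4t/\sqrt\kappa\big)\|x^\star\| .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

On paths and complete graphs with equal weights, $\Delta$ can be taken of order $\sqrt\chi$. Part a) then requires order $\sqrt{\chi\kappa_\eta}$ rounds per halving. Theorems~\ref{thm:det} and~\ref{thm:main} match this up to a constant on all quadratic instances of the distortion model with $\theta$ bounded below. In the dimensions covered by Corollary~\ref{cor:log}, they match it up to a factor $O(\log\kappa)$.

Part b) separates the two kinds of method. On its instances, R-SoPro needs a number of rounds per halving that is independent of $\kappa$. A method that evaluates one gradient per round needs order $\sqrt\kappa$. A gradient method can imitate \eqref{prox} by many local steps, but it cannot avoid order $\sqrt\kappa$ sequential steps per halving.

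\section{Conclusion}\label{sec:concl}
We have given a smoothed analysis of distributed optimization with local Hessians. For quadratic losses in most large dimensions, a perturbation of size $\eta$ caps the condition number seen by R-SoPro at $N/\eta^4$, up to logarithmic factors. Among bounded span methods this cap is optimal, and gradient methods have no such cap. The upper bound extends globally to losses with stable Hessians, and asymptotically to general convex losses under conditions at the optimum. The optimal dependence on $\theta$, non-Gaussian perturbations, and lower bounds beyond span methods remain open.

\appendix

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}
Write $\bq=W^{\frac12}\bv$ with $\bv\in\range W$. On the space of pairs $\bz=(\bx,\bv)\in\R^{Nd}\times\range W$, define
\begin{align*}
T(\bz)&=(\nabla f(\bx)+W^{\frac12}\bv,\ -W^{\frac12}\bx),\\
Q&=\diag(2\beta I-\beta W,\ \beta^{-1}I).
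\end{align*}
The operator $T$ is monotone. It vanishes at $\bz^\star=(\bx^\star,\bv^\star)$, where $\bv^\star=-(W^\dagger)^{\frac12}\nabla f(\bx^\star)$. The updates \eqref{prox} and \eqref{dual} are equivalent to
\begin{equation}\label{ppa}
T(\bz^+)=Q(\bz-\bz^+).
\end{equation}
Hence the map $J:\bz\mapsto\bz^+$ is a resolvent, and it is firmly nonexpansive in $\|\cdot\|_Q$ (cf.\ \cite{heyuan}). Put $\varrho=\sqrt{\chi L/\mu}$, so that $\varrho=\beta/\mu=\chi L/\beta$ and $\chi\le\varrho^2$.

\begin{lemma}\label{lem:eb}
For every $\bz$, $\|\bz-\bz^\star\|_Q\le7.2\varrho\|T(\bz)\|_{Q^{-1}}$.
\end{lemma}
\begin{proof}
Let $\bw=\bv-\bv^\star$, $\br_1=\bg+W^{\frac12}\bw$ and $\br_2=W^{\frac12}\be$, so that $T(\bz)=(\br_1,-\br_2)$. Set
\[
Z^2=\beta\|\be\|^2+\|\bw\|^2/\beta,\qquad r^2=\|\br_1\|^2/\beta+\beta\|\br_2\|^2 .
\]
Then $\langle\be,\bg\rangle=\langle\be,\br_1\rangle-\langle\br_2,\bw\rangle\le Zr$. Since $\|\Pi^\perp\be\|^2\le\chi\|\br_2\|^2$, inequality \eqref{P} gives
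\[
\beta\|\be\|^2\le\varrho Zr+2\varrho^2\beta\|\br_2\|^2 .
\]
Next, $\Pi\bg=\Pi\br_1$ and $\|\bw\|^2\le2\chi(\|\Pi^\perp\br_1\|^2+\|\Pi^\perp\bg\|^2)$. So \eqref{D} gives
\[
\|\bw\|^2/\beta\le2\varrho Zr+2\varrho^2\|\br_1\|^2/\beta .
\]
Adding, $Z^2\le3\varrho Zr+2\varrho^2r^2$, and thus $Z\le3.6\varrho r$. Finally, $\|\bz-\bz^\star\|_Q^2\le2Z^2$ and $r^2\le2\|T(\bz)\|_{Q^{-1}}^2$.
\end{proof}

Consider one pass of the outer loop with exact steps. It computes $\bz_{k+1}=\frac1{k+2}\bz_0+\frac{k+1}{k+2}J\bz_k$ and returns $J\bz_{K-1}$. For any nonexpansive $J$ with a fixed point $\bz^\star$, Lieder \cite{lieder} proved that $\|\bz_k-J\bz_k\|\le2\|\bz_0-\bz^\star\|/(k+1)$. With \eqref{ppa} and Lemma~\ref{lem:eb}, this yields
\begin{equation}\label{halve}
\|J\bz_{K-1}-\bz^\star\|_Q\le8\varrho\cdot\tfrac2K\|\bz_0-\bz^\star\|_Q\le\tfrac12\|\bz_0-\bz^\star\|_Q .
\end{equation}

An error $\boldsymbol\epsilon$ in $\bx^+$ changes $\bz^+$ by $(\boldsymbol\epsilon,\beta W^{\frac12}\boldsymbol\epsilon)$, whose $Q$-norm is $\sqrt{2\beta}\|\boldsymbol\epsilon\|$. By nonexpansiveness, the errors of one pass change its output by at most $\sqrt{2\beta}K\sigma$ in root mean square. Iterating \eqref{halve},
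\[
(\E\|\bz^s-\bz^\star\|_Q^2)^{1/2}\le2^{-s}\|\bz^0-\bz^\star\|_Q+2\sqrt{2\beta}K\sigma .
\]
This proves \eqref{rate}, because $\|\bz^s-\bz^\star\|_Q^2\ge\beta\|\bx^s-\bx^\star\|^2$ and $\|\bz^0-\bz^\star\|_Q^2\le\beta R_0^2$.

We also verify the remark after the theorem. If the $f_i$ are $M$-smooth, \eqref{D} with $L=M$ follows from cocoercivity. The function $\psi(\bx)=f(\bx)-f(\bx^\star)-\langle\nabla f(\bx^\star),\bx-\bx^\star\rangle$ is nonnegative and $M$-smooth, so $\|\nabla\psi\|^2\le2M\psi$. Therefore
\[
\tfrac m2\|\Pi\be\|^2\le\psi(\Pi\bx)\le2\psi(\bx)+M\|\Pi^\perp\be\|^2 .
\]
Since $\psi(\bx)\le\langle\be,\bg\rangle$, \eqref{P} holds with $\mu=m/4$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use three facts about independent standard Gaussians $G\in\R^{n_1\times n_2}$, $g\in\R^{n_1}$, $h\in\R^{n_2}$ and $\xi\in\R$. First, by \cite{davidson},
\begin{equation}\label{norm}
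\Prob(\|G\|>\sqrt{n_1}+\sqrt{n_2}+t)\le e^{-t^2/2}.
\end{equation}
Second, for $S\succeq0$, with probability at least $1-2e^{-t}$ \cite{laurent},
\begin{equation}\label{LM}
\begin{split}
g^TSg&\ge\tr S-2\sqrt{t\|S\|\tr S},\\
g^TSg&\le\tr S+2\sqrt{t\|S\|\tr S}+2t\|S\| .
\end{split}
\end{equation}
Third, let $\bar X$ be a fixed matrix and $\mathcal T$ a compact set of pairs $(u,z)$ with $\|u\|=1$. Then
\begin{align}
&\Prob\Big(\min_{\mathcal T}\|(\bar X+G)u-z\|+\xi\ge t\Big)\notag\\
&\qquad\ge\Prob\Big(\min_{\mathcal T}\big\{\|\bar Xu-z+g\|+h^Tu\big\}\ge t\Big).\label{gordon}
\end{align}
This is Gordon's min-max comparison \cite{gordon} for the processes $v^TGu+\xi$ and $g^Tv+h^Tu$, with the minimum over $(u,z)$, the maximum over unit $v$, and the shift $v^T(\bar Xu-z)$. Their covariances differ by $(1-u^Tu')(1-v^Tv')$, which is nonnegative and vanishes when $u=u'$.

The following lemma is the core of the proof. For $\Sigma_2\succeq0$ and $S\succ0$, let
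\[
\Psi(S)=\tr S(S+\Sigma_2)^{-1}=n_2-\tr\Sigma_2(S+\Sigma_2)^{-1}.
\]
The second form shows that $\Psi$ is nondecreasing and concave.

\begin{lemma}\label{lem:gauss}
Let $X=\bar X+G\in\R^{n_1\times n_2}$, $\Sigma_1\succ0$, $\Sigma_2\succeq0$, $\nu>0$ and $\vartheta\in(0,1]$. Put $R=\Sigma_1(I+\Sigma_1)^{-1}$ and suppose that
\[
\Psi(\bar X^T\bar X+\nu I)\le\nu,\qquad\tr R\ge(1+\vartheta)\nu .
\]
Then, with probability at least $1-Ce^{-c\vartheta^3\nu}$, for all $u$ and $z$,
\begin{equation}\label{gaussineq}
\vartheta^{-1}\|Xu-z\|^2+\|z\|_{\Sigma_1}^2+\|u\|_{\Sigma_2}^2\ge\frac{\vartheta\nu}{1600}\|u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal T=\{(u,z):\|u\|=1,\ \|z\|_{\Sigma_1}^2+\|u\|_{\Sigma_2}^2\le\vartheta\nu/8\}$. By homogeneity, it suffices to show that $\|Xu-z\|\ge\vartheta\sqrt\nu/40$ on $\mathcal T$. By \eqref{gordon} and the tail bound for $\xi$, it suffices in turn to show that, with the stated probability,
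\begin{equation}\label{aux}
\|\bar Xu-z+g\|+h^Tu\ge\vartheta\sqrt\nu/20\quad\text{on }\mathcal T .
\end{equation}

For $0<p\le\nu$, let $Y=\bar X^TR\bar X+pI+\Sigma_2$. Monotonicity of $\Psi$ gives
\begin{equation}\label{trace}
\tr(\bar X^TR\bar XY^{-1})+p\tr Y^{-1}\le\nu .
\end{equation}
In particular, $\tr Y^{-1}\le1$ at $p=\nu$. Fix the smallest $p\in[\vartheta\nu/8,\nu]$ with $\tr Y^{-1}\le1$. Either $p=\vartheta\nu/8$ or $\tr Y^{-1}=1$, so $p\tr Y^{-1}\ge p-\vartheta\nu/8$. The matrix $F=R-R\bar XY^{-1}\bar X^TR$ satisfies $0\preceq F\preceq I$. By $R^2\preceq R$ and \eqref{trace},
\[
\tr F\ge\tr R-\nu+p\tr Y^{-1}\ge p+7\vartheta\nu/8 .
\]
Also, $\|Y^{-1}\|\le8/(\vartheta\nu)$ and $\tr(I+\Sigma_2/\nu)^{-1}=\Psi(\nu I)\le\nu$. Applying \eqref{LM} with $t=c\vartheta^3\nu$, we obtain with probability at least $1-Ce^{-c\vartheta^3\nu}$ the first three of the bounds
\begin{gather*}
g^TFg\ge p+3\vartheta\nu/4,\qquad h^TY^{-1}h\le1+\vartheta/16,\\
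h^T(I+\Sigma_2/\nu)^{-1}h\le2\nu,\qquad|h^TY^{-1}\bar X^TRg|\le\vartheta\sqrt\nu/32 .
\end{gather*}
Given $h$, the variable in the fourth bound is centered Gaussian with variance at most $h^TY^{-1}h$. So that bound also holds with the required probability.

Assume all four bounds and take $(u,z)\in\mathcal T$. Write $y=\|\bar Xu-z+g\|$ and $s=h^Tu$. By the Cauchy--Schwarz inequality, $s^2\le2\nu(1+\vartheta/8)\le4\nu$. We now use $-s^2=s^2-2s\,h^Tu$, keep $s$ fixed, and minimize first over $z$ and then over $u$:
\begin{align*}
&y^2-s^2+p+\vartheta\nu/8\\
&\ge y^2+\|z\|_{\Sigma_1}^2+\|u\|^2_{\Sigma_2+pI}-2s\,h^Tu+s^2\\
&\ge\|\bar Xu+g\|_R^2+\|u\|^2_{\Sigma_2+pI}-2s\,h^Tu+s^2\\
&\ge g^TRg-\|\bar X^TRg-sh\|_{Y^{-1}}^2+s^2\\
&=g^TFg+2s\,h^TY^{-1}\bar X^TRg+s^2(1-h^TY^{-1}h)\\
&\ge p+3\vartheta\nu/4-\vartheta\nu/8-\vartheta\nu/4 .
\end{align*}
Hence $y^2-s^2\ge\vartheta\nu/4$. Since $|s|\le2\sqrt\nu$, this gives $y-|s|\ge\vartheta\sqrt\nu/20$, which proves \eqref{aux}.
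\end{proof}

We apply Lemma~\ref{lem:gauss} to both $A=[A_1\ \cdots\ A_N]$ and its transpose. For later use, we allow a larger bound on the means.

\begin{lemma}\label{lem:matrix}
Let $A_i=\bar A_i+\eta G_i/\sqrt d$ with $\|\bar A_i\|\le6$ and $0<\eta\le1$. Let $B=\diag(B_1,\ldots,B_N)\succeq0$ be fixed, $0<\theta\le\theta(B)$, $\omega=\omega(B)$, and $c_0=10^{-6}$. With probability at least $1-Ce^{-c\theta^3d}$, for all $x\in\R^d$, $\zeta\in\R^{Nn}$ and $u\in\range B$,
\begin{align}
\|\zeta\|_B^2+\frac\omega\theta\|A^Tx-\zeta\|^2&\ge c_0\eta^2\theta\,\omega\|x\|^2,\label{Pm}\\
\|u\|_{B^\dagger}^2+\frac1{\theta\omega}\|Au\|^2&\ge\frac{c_0\eta^2\theta}{\omega}\|u\|^2.\label{Dm}
\end{align}
\end{lemma}
\begin{proof}
Comparing termwise with \eqref{omega} gives
\begin{equation}\label{df}
\sum_k\frac{\lambda_k}{\lambda_k+\omega/2}\ge d+\frac{\theta d}2,\qquad\sum_k\frac{\lambda_k}{\lambda_k+2\omega}\le d-\frac{\theta d}2 .
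\end{equation}
Let $V$ be a block diagonal matrix whose columns are an orthonormal basis of $\range B$, and let $B_V=V^TBV\succ0$.

For \eqref{Pm}, apply Lemma~\ref{lem:gauss} with $X=(\sqrt d/\eta)V^TA^T$, $\Sigma_1=2B_V/\omega$, $\Sigma_2=0$, $\nu=d$ and $\vartheta=\theta/2$. Here $\Psi\equiv d$, and the condition on $\tr R$ is the first part of \eqref{df}. Evaluate \eqref{gaussineq} at $u=x$, $z=(\sqrt d/\eta)V^T\zeta$, and multiply by $\eta^2\omega/(2d)$.

For \eqref{Dm}, take $X=(\sqrt d/\eta)AV$, $\nu=(1-\theta/2)d$, $\vartheta=\theta/4$,
\[
\Sigma_1=(4/\theta)I_d,\qquad\Sigma_2=(74\,\omega d/\eta^2)B_V^{-1}.
\]
Then $\tr R\ge(1-\theta/4)d\ge(1+\vartheta)\nu$. Since $\Sigma_2$ is block diagonal, $\Psi$ is invariant under conjugation by $\diag(\pm I,\ldots,\pm I)$. Averaging over the signs and using concavity, we see that $\Psi(S)$ does not decrease when $S$ is replaced by its block diagonal part. The diagonal blocks of $\bar X^T\bar X+\nu I$ are at most $(37d/\eta^2)I$. Therefore
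\[
\Psi(\bar X^T\bar X+\nu I)\le\Psi\big(\tfrac{37d}{\eta^2}I\big)=\sum_k\frac{\lambda_k}{\lambda_k+2\omega}\le\nu .
\]
Evaluate \eqref{gaussineq} at $V^Tu$ and $z=0$, and divide by $74\,\omega d/\eta^2$.
\end{proof}

We now prove the theorem. By \eqref{norm} with $t=\sqrt d/2$ and by $\eta^2n\le2d$, all $\|A_i\|\le4$ with probability at least $1-Ne^{-d/8}$. Assume this, together with \eqref{Pm} for $B^-$ and \eqref{Dm} for $B^+$. Taking $\zeta=A^Tx$ in \eqref{Pm} shows that $AB^-A^T\succ0$. So $\sum_if_i$ is strongly convex and has a unique minimizer.

Fix $\bx$, and let $e_i$ and $g_i$ be the blocks of $\be$ and $\bg$. Put $\zeta_i=A_i^Te_i$. Then $g_i=A_iu_i$ with $u_i=S_i\zeta_i$, where $S_i$ is the average of $\nabla^2\phi_i$ over a segment. Since $B_i^-\preceq S_i\preceq B_i^+$, the stacked vectors satisfy $u\in\range B^+$ and
\[
\langle\be,\bg\rangle=\sum_i\zeta_i^TS_i\zeta_i\ge\max\big\{\|\zeta\|_{B^-}^2,\ \|u\|_{(B^+)^\dagger}^2\big\}.
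\]
Apply \eqref{Pm} with $x$ equal to the average of the $e_i$. We have $\|A^Tx-\zeta\|^2\le16\|\Pi^\perp\be\|^2$ and $\|x\|^2=\|\Pi\be\|^2/N$, so
\[
\langle\be,\bg\rangle+(16\omega^-/\theta)\|\Pi^\perp\be\|^2\ge\mu\|\Pi\be\|^2 .
\]
In \eqref{Dm}, we have $\|Au\|^2=N\|\Pi\bg\|^2$ and $\|\bg\|^2\le16\|u\|^2$, so
\[
\langle\be,\bg\rangle+\big(N/(\theta\omega^+)\big)\|\Pi\bg\|^2\ge L^{-1}\|\bg\|^2 .
\]
As $\omega^-\le\omega^+$, these imply \eqref{P} and \eqref{D} with the constants \eqref{muL}. Theorem~\ref{thm:det} completes the proof.

\subsection{Proof of Corollary~\ref{cor:log}}\label{app:cor}
We first prove \eqref{quantile}. The numbers $\pi_k=\lambda_k/(\lambda_k+\omega)$ are nonincreasing and sum to $d$. Hence $s:=\sum_{k\le d}(1-\pi_k)=\sum_{k>d}\pi_k$, and
\[
\theta(B)\,d=\sum_k\pi_k(1-\pi_k)\ge\pi_ds+(1-\pi_{d+1})s\ge s .
\]
If $s\ge r$, \eqref{quantile} follows. Otherwise, $1-\pi_{d-r+1}\le s/r$ and $\pi_{d+r}\le s/r$ show that $\lambda_{d-r+1}/\omega$ and $\omega/\lambda_{d+r}$ are both at least $r/s-1$. Multiplying these two bounds gives \eqref{quantile}.

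Now take $B^-=B$ and $B^+=\gamma B$. Then $\omega^+=\gamma\omega^-$ and $\theta(B^+)=\theta(B^-)$. Let $r=\lfloor n/(2\Lambda)\rfloor\ge n/(4\Lambda)$. For $n/2<d\le n$ we have $r\le d$ and $d+r\le Nn$. In the sum of $\ln(\lambda_{d-r+1}/\lambda_{d+r})$ over these $d$, each gap $\ln(\lambda_k/\lambda_{k+1})$ appears at most $2r$ times. So the sum is at most $2r\ln\kappa\le\delta n$, and at most $\delta n$ of its terms exceed $1$. For every other $d$, \eqref{quantile} gives $1/\theta(B)\le4\Lambda(1+\sqrt e)\le11\Lambda$. Apply Theorem~\ref{thm:main} with $\theta=1/(11\Lambda)$.

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
Conditioning on the optimum tilts the law of $A$ by a determinant. The next lemma shows that this tilt is subexponential in $d$, whatever the mean.

\begin{lemma}\label{lem:det}
Let $X$ be a matrix with $d$ rows whose entries are independent Gaussians with arbitrary means and a common positive variance. For $B\succeq0$, the variable $Y=\det(XBX^T)$ satisfies $\E Y^2\le e^{6d^{2/3}}(\E Y)^2$.
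\end{lemma}
\begin{proof}
We may take unit variance and diagonal $B$. By the Cauchy--Binet formula, $Y$ is a nonnegative combination of squared $d\times d$ minors of $X$. By Minkowski's inequality, it suffices to treat a square $X$ and $Y=\det(XX^T)$.

For $\epsilon>0$, let $Y_\epsilon=\det(XX^T+\epsilon^2I)=\sum_{\mathcal J}\epsilon^{2|\mathcal J|}Y^{\mathcal J}$, where $Y^{\mathcal J}$ is the Gram determinant of the rows outside the index set $\mathcal J$. Adding a row multiplies a Gram determinant by the squared distance from that row to the span of the others. The conditional mean of this factor is at least the codimension of the span. Hence $\E Y\ge|\mathcal J|!\,\E Y^{\mathcal J}$, and
\[
\E Y_\epsilon\le\E Y\sum_j\frac{(d\epsilon^2)^j}{(j!)^2}\le e^{2\epsilon\sqrt d}\,\E Y .
\]
The gradient of $\ln Y_\epsilon$ is $2(XX^T+\epsilon^2I)^{-1}X$, whose Frobenius norm is at most $\sqrt d/\epsilon$. An $l$-Lipschitz function $F$ of a standard Gaussian satisfies $\E e^{2F}\le e^{2\E F+2l^2}$ \cite{blm}. With Jensen's inequality,
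\[
\E Y^2\le\E Y_\epsilon^2\le e^{2d/\epsilon^2}(\E Y_\epsilon)^2\le e^{2d/\epsilon^2+4\epsilon\sqrt d}(\E Y)^2 .
\]
Take $\epsilon=d^{1/6}$.
\end{proof}

Write $\phi(z)=\sum_i\phi_i(z_i)$, let $a$ stack the $a_i$, and let $b=\sum_ib_i$. Denote the densities of $A,a,b$ by $p_A,p_a,p_b$. A point $x$ is optimal if and only if $A\nabla\phi(A^Tx+a)=b$. Call a triple $(A,x,z)$ \emph{bad} if all of the following hold:
\begin{itemize}
\item $(x,z)$ satisfies \eqref{atopt} in place of $(x^\star,z^\star)$;
\item $\|A_i\|\le4$ for all $i$;
\item \eqref{Pm} or \eqref{Dm} fails for $B=\nabla^2\phi(z)$, with $\eta$ replaced by $\eta'=\eta/\sqrt3$.
\end{itemize}

Apply the area formula to the $C^1$ map $x\mapsto A\nabla\phi(A^Tx+a)$, average over $(A,a)$, and substitute $z=A^Tx+a$. This shows that the expected number of optimal $x$ for which $(A,x,A^Tx+a)$ is bad equals
\begin{equation}\label{kacrice}
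\iiint\mathbf 1_{\rm bad}\,\det(A\nabla^2\phi(z)A^T)\,w_{x,z}(A)\,dA\,dx\,dz,
\end{equation}
where $w_{x,z}(A)=p_A(A)\,p_a(z-A^Tx)\,p_b(A\nabla\phi(z))$. Without the indicator, \eqref{kacrice} is the expected number of minimizers with nonsingular Hessian. By convexity, that number is at most $1$.

Fix $(x,z)$ satisfying \eqref{atopt} and let $u=\nabla\phi(z)$. The quadratic part of $-\ln w_{x,z}(A)$ is
\[
\frac d{2\eta^2}\Big(\|A\|_F^2+\frac{\|A^Tx\|^2}{R_1^2}+\frac{\|Au\|^2}{NR_2^2}\Big)\le\frac{3d}{2\eta^2}\|A\|_F^2 .
\]
So $w_{x,z}$ is a multiple of a Gaussian density with covariance at least $(\eta'^2/d)I$. Under this law, $A=A'+\eta'G'/\sqrt d$, where $G'$ is standard Gaussian and independent of $A'$.

Condition on $A'$. If all its blocks have norm at most $6$, Lemma~\ref{lem:matrix} bounds the probability of a bad triple by $Ce^{-c\theta^3d}$. If some $\|A_i'\|>6$, a bad triple requires $\eta'\|G_i'\|/\sqrt d>2$, which has probability at most $e^{-d/8}$ by \eqref{norm}. Let $Y$ be the determinant in \eqref{kacrice}. In both cases, the Cauchy--Schwarz inequality and Lemma~\ref{lem:det} give
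\[
\E[\mathbf 1_{\rm bad}Y\mid A']\le Ce^{3d^{2/3}-c\theta^3d}\,\E[Y\mid A'] .
\]
Integrating, \eqref{kacrice} is at most $Ce^{3d^{2/3}-c\theta^3d}$. Hence, with the stated probability, all $\|A_i\|\le4$ and no optimum is bad.

On this event, suppose that \eqref{atopt} holds. Then \eqref{Pm} and \eqref{Dm} hold for $B^\star$ with $\eta'$ in place of $\eta$. In particular $AB^\star A^T\succ0$, so $\bz^\star$ is the only zero of $T$. By the last part of Appendix~\ref{app:main}, the second-order Taylor model of $f$ at $\bx^\star$ has the coupling constants \eqref{muL}, with $\eta'$ and $\omega^\pm=\omega(B^\star)$. Lemma~\ref{lem:eb} therefore applies to the linearization of $T$ at $\bz^\star$. It follows that $\|\bz-\bz^\star\|_Q\le8\varrho\|T(\bz)\|_{Q^{-1}}$ on some $Q$-ball around $\bz^\star$. The iterates never leave such a ball, so \eqref{halve} holds for every pass that starts in it.

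It remains to show that the iterates reach this ball. Firm nonexpansiveness gives $\|J\bz-\bz^\star\|_Q<\|\bz-\bz^\star\|_Q$ for $\bz\ne\bz^\star$. By induction over $k$, the continuous map $\Phi:\bz^s\mapsto\bz^{s+1}$ has the same property. The distances $\|\bz^s-\bz^\star\|_Q$ decrease to a limit, so every cluster point $\bz$ of the iterates satisfies $\|\Phi(\bz)-\bz^\star\|_Q=\|\bz-\bz^\star\|_Q$. Thus $\bz=\bz^\star$, and $\bz^s\to\bz^\star$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{The instances.} Let $p$ be a large integer that does not depend on $d$. In this subsection, $e_1,\ldots,e_p$ is the standard basis of $\R^p$, and $E\in\R^{d\times p}$ consists of the first $p$ columns of $I_d$. Let $P_1$ and $P_2$ be the orthogonal projections onto the spans of the vectors $e_j-e_{j+1}$, $j<p$, with $j$ odd and $j$ even, respectively. Then $\mathcal L=2(P_1+P_2)$ is the Laplacian of a path. We take
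\[
\phi_i(z)=\tfrac12z^T\diag(S_i,I_{d-p})z-v_i^TE^Tz .
\]

For a), choose $\eta^2\le m\le1\le M\le N/\eta^2$ with $M/m=\kappa_\eta$. Set $S_i=mI+(M-m)P_j$ for $i\in\mathcal V_j$, and $S_i=mI$ for the remaining agents. Set $v_i=e_1$ for $i\in\mathcal V_2$, and $v_i=0$ otherwise. For b), set $S_i=I+\frac{\kappa-1}4\mathcal L$ and $v_i=e_1$ for all $i$.

In both cases the pooled condition number is at most $\kappa$. All but at most $Np$ pooled eigenvalues equal $1$, so $\omega\to N-1$ and $\theta\to1-1/N$. The perturbed losses have
\[
H_i=A_iA_i^T+A_iE(S_i-I)E^TA_i^T,\qquad h_i=A_iEv_i .
\]

All limits below are in probability as $d\to\infty$. With probability tending to one, the singular values of the $A_i$ lie in $[1/2,3/2]$. Then $H_0=\sum_iA_iA_i^T$ has its spectrum in $[N/4,9N/4]$. Let $X$ be any fixed product of the matrices $A_i$, $A_i^T$ and $H_0^{-1}$. Normalized traces of polynomials in the matrices $G_i/\sqrt d$ and their transposes converge to constants \cite{agz}, and $H_0^{-1}$ is uniformly approximable by polynomials in $H_0$. So $d^{-1}\tr X$ converges to a constant $\tau(X)$. The law of $X$ is invariant under orthogonal conjugation, so $E$ may be replaced by an independent, uniformly random orthonormal frame. This gives
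\begin{equation}\label{iso}
E^TXE\to\tau(X)I_p .
\end{equation}

\emph{What the method can reach.} Say that a random vector has \emph{level} $j$ if, up to a vanishing error, it is a finite sum of terms $XEu$, with $X$ as above and with fixed $u\in\operatorname{span}(e_1,\ldots,e_j)$. Each $h_i$ has level $1$. By \eqref{iso},
\[
H_iXEu=A_iA_i^TXEu+\tau(A_i^TX)A_iE(S_i-I)u+o(1).
\]
In b), a multiplication by $H_i$ thus raises the level by at most one. In a), it can raise an odd level only if $i\in\mathcal V_1$, and an even level only if $i\in\mathcal V_2$.

The spectra of the $H_i$ lie in a fixed compact subset of $(0,\infty)$. By the Neumann series, $(H_i+\beta I)^{-1}$ is approximable to any accuracy by polynomials in $H_i$, with degree and coefficients bounded uniformly over $\beta\ge0$. Hence, up to an arbitrarily small error, the output $x$ of a bounded span method is a bounded combination of finitely many vectors $H_{i_l}\cdots H_{i_1}h_{i_0}$. In a), the graph distances between consecutive indices sum to at most $t$. In b), we have $l\le t$. These vectors have level $j_0=1+\lfloor t/\Delta\rfloor$ in a) and $j_0=1+t$ in b).

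Let $\hat A=\frac1N\sum_iA_i$. By \eqref{iso}, the coordinates of $E^T\hat A^Tx$ beyond $j_0$ tend to zero.

\emph{The optimum.} Put $z_i=E^TA_i^Tx^\star$ and $w_i=v_i-(S_i-I)z_i$. The optimality condition reads $x^\star=H_0^{-1}\sum_iA_iEw_i$. By \eqref{iso}, $z_i=\sum_j\Gamma_{ij}w_j+o(1)$, where $\Gamma_{ij}=\tau(A_i^TH_0^{-1}A_j)$.

The matrix $\Gamma$ has trace $1$ and is invariant under permutations of the agents. It therefore has an eigenvalue $1-\epsilon$ on constant vectors and $\epsilon/(N-1)$ on their orthogonal complement, where
\[
\epsilon=\lim\frac1d\sum_i\tr\,(A_i-\hat A)^TH_0^{-1}(A_i-\hat A).
\]
Since $d^{-1}\sum_i\|A_i-\hat A\|_F^2\to(N-1)\eta^2$, we have $0<\epsilon\le4\eta^2(N-1)/N$. The two eigenvalues of $\Gamma^{-1}-I$ are thus
\[
\alpha=\frac\epsilon{1-\epsilon}\le5\eta^2\le\frac15,\qquad\ell=\frac{N-1}\epsilon-1\ge\frac N{5\eta^2}\ge10 .
\]
So the $z_i$ converge to the solution of the positive definite system
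\begin{equation}\label{reduced}
S_iz_i+\alpha\bar z+\ell(z_i-\bar z)=v_i,\qquad\bar z=\tfrac1N\textstyle\sum_iz_i .
\end{equation}
From now on, $z_i$ and $\bar z$ denote these limits, and $\bar z(j)$ is the $j$-th coordinate of $\bar z$. Let $U=\alpha N\|\bar z\|^2+\ell\sum_i\|z_i-\bar z\|^2$. Then
\begin{equation}\label{xnorm}
\tfrac N4\|x^\star\|^2\le\|x^\star\|_{H_0}^2\to U+\sum_i\|z_i\|^2\le N\|\bar z\|^2+2U .
\end{equation}

In b), all $z_i$ equal $\bar z$. So \eqref{reduced} becomes $(I+\varkappa\mathcal L)\bar z=e_1/(1+\alpha)$, with $\varkappa=\frac{\kappa-1}{4(1+\alpha)}\ge\kappa/10$.

In a), let $\rho=|\mathcal V_1|/N\in[\frac14,\frac12]$. Solving \eqref{reduced} for $z_i$ and averaging gives
\begin{equation}\label{avg}
\frac1N\sum_i(S_i+\alpha I)(S_i+\ell I)^{-1}\bar z=\frac{\rho\,e_1}{m+\ell}.
\end{equation}
This is the equation $(I+\varkappa\mathcal L)\bar z=\rho e_1/(m+\alpha)$ with
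\[
\varkappa=\frac\rho2\cdot\frac{(M-m)(\ell-\alpha)}{(m+\alpha)(M+\ell)}\ge\frac{\kappa_\eta}{640},
\]
where we used $\alpha\le5m$, $M\le5\ell$, $\alpha\le\ell/50$ and $\kappa_\eta\ge2$.

In both cases, $\bar z(j)$ is a positive multiple of $q^j+q^{2p+1-j}$, where $q\in(0,1)$ solves $(1-q)^2/q=1/\varkappa$. This equation gives $\ln(1/q)\le\varkappa^{-1/2}$. As $p\to\infty$, $\bar z$ tends to a geometric sequence of ratio $q$. We fix $p$ so large that
\begin{equation}\label{tail}
\sum_{j>j_0}\bar z(j)^2\ge\frac{q^{2j_0}}{2}\|\bar z\|^2,\qquad\|\bar z\|^2\ge\frac{\bar z(1)}2\sum_j\bar z(j) .
\end{equation}

We next show that $U\le20N\|\bar z\|^2$. This is clear in b). In a), the matrix in \eqref{avg} is at most $I$, so $\bar z(1)\ge\rho/(m+\ell)$. By \eqref{reduced},
\[
U\le\sum_iv_i^Tz_i=\rho N\,\frac{(\ell-\alpha)\bar z(1)+1}{m+\ell}\le2N\bar z(1) .
\]
Moreover, $\sum_j\bar z(j)=\rho/(m+\alpha)\ge1/5$, so \eqref{tail} gives $\bar z(1)\le10\|\bar z\|^2$. This proves the bound on $U$. By \eqref{xnorm}, $\|x^\star\|\le13\|\bar z\|$ with probability tending to one.

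Finally, $E^T\hat A^Tx^\star\to\bar z$, while the coordinates of $E^T\hat A^Tx$ beyond $j_0$ vanish. Since $\|\hat A\|\le3/2$, \eqref{tail} gives, with probability tending to one,
\[
\|x-x^\star\|\ge\tfrac13q^{j_0}\|\bar z\|\ge\tfrac1{39}q^{j_0}\|x^\star\| .
\]
We have $q\ge e^{-26/\sqrt{\kappa_\eta}}$ in a) and $q\ge e^{-4/\sqrt\kappa}$ in b). Substituting the value of $j_0$ proves both claims.

\end{document}
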